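# The Four Scaling Laws of Covertly Controlling a Stable Linear System

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a controller, Alice, who wishes to lower the quadratic cost of a stable linear system over $n$ steps, using secret randomness and $k$ bits about the state. An observer, Willie, sees a clean or noisy linear output, whose law must stay within Kullback–Leibler divergence $\kappa$ of the uncontrolled law.

We determine this three-fold trade-off up to constant factors. We assume Gaussian noises, nondegenerate process noise, and a transfer matrix from Alice to Willie of full column rank on the unit circle. For large $n$ and $1\le\sqrt{n\kappa}\le k\le n$, the largest expected saving is of order
$$(n\kappa)^{(1-\theta)/2}\,k^{\theta},\qquad \theta\in\{0,\tfrac13,\tfrac12,1\}.$$
For $\theta=0$, the lower bound also requires that a weak state feedback improve the cost to first order. A matrix test on the stable zeros of the system gives $\theta$, and all four values occur. Thus, with unlimited information and fixed covertness, the saving grows as $n^{1/2}$, $n^{2/3}$, $n^{3/4}$ or $n$. In the last case Alice can leave the law of Willie's observations exactly unchanged. The same exponents hold when covertness is measured by Willie's error probabilities and the saving is required with high probability.

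## I. Introduction

Feedback improves a noisy system by changing its statistics, and a change in statistics is what an observer looks for. A controller who must remain unnoticed therefore has to balance what she learns about the system, what she gains, and what she reveals.

Amihood and Cohen [1] introduced this problem for a scalar AR(1) system observed through a clean channel. They proved that stabilizing an unstable system is detectable, as is a particular one-bit controller. They also gave conditions under which a controller with real-valued samples can covertly change the gain over a bounded window, or reset the memory once. From these operating points they inferred a three-fold trade-off between information, control and covertness, and left its characterization open.

We characterize the order of this trade-off for stable systems of any dimension, with a quadratic measure of control. The answer depends on the motions of the state that produce no output. An AR(1) system has none. When they exist, the process noise keeps exciting them, and Alice knows by how much while Willie does not.

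### A. Main Contribution

Under assumptions (A1)–(A2) below, each system and cost have an exponent $\theta$, and the best covert saving has the following order (Theorem 1).

| $\theta$ | Saving for $1\le\sqrt{n\kappa}\le k\le n$ | Fixed $\kappa$, unlimited information |
|---|---|---|
| $0$ | $(n\kappa)^{1/2}$ | $n^{1/2}$ |
| $1/3$ | $(n\kappa k)^{1/3}$ | $n^{2/3}$ |
| $1/2$ | $(n\kappa)^{1/4}k^{1/2}$ | $n^{3/4}$ |
| $1$ | $k$, even with $\kappa=0$ | $n$ |

In the first row, the lower bound assumes that a weak state feedback lowers the cost to first order. The upper bounds cover all causal controllers of bounded power, including nonlinear, randomized and time-varying ones. The cost may be indefinite, so attacks that increase a cost are covered too.

We then prove the corresponding statement for the covertness and detection criteria of [1], with one detector that serves against all controllers (Theorem 2). Finally, we return to the AR(1) system. If Willie's channel is noisy and Alice also reads its output, then one bit per sample lets her change the lag-one correlation of the state by a constant, indefinitely and with zero divergence (Theorem 3).

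We do not determine the constants. Unstable systems, zeros on the unit circle, degenerate process noise and limited secret randomness are not treated.

### B. Related Work

*1) Covert communication.* The square-root law is due to Bash, Goeckel and Towsley [2]. We borrow sparse signalling and its $\chi^2$ analysis from [3], [4]. Lee *et al.* [5] showed that a transmitter who knows the channel state can reach a positive covert rate, which is the communication analogue of $\theta=1$.

*2) Control.* For the trade-off between rate and cost without covertness, see [6]. The closest scaling result is that of Santi, Chen and Gündüz [7]. For a finite Markov decision process with observed states and identifiable actions, they show that the covert gain is either bounded or of order $\sqrt n$. Perfectly covert policies arise in that model when different action distributions give the same transitions [8]. In both works the observer sees the state, and the controller's information is unlimited.

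*3) Cyber physical systems.* Bai, Pasqualetti and Gupta [9] bound the output prediction error that a stealthy attacker can induce in a system without invariant zeros. There, an attacker with zero divergence achieves nothing. Russo and Proutiere [10] study divergence-penalized attacks on fully observed systems. Zero-dynamics attacks are well known [11], [12], and related subspaces for stochastic systems appear in [13]. An attack along a *stable* zero is usually considered mild, because it decays [12]. Here the stable zeros are exactly what breaks the square-root law. Transforming a Gaussian signal while preserving its law is familiar from sensor attacks [14]. Alice cannot alter Willie's measurements, so she must realize such a transformation through the plant.

## II. Problem Formulation

The system and Willie's observations are
$$X_{t+1}=AX_t+BU_t+Z_{t+1},\qquad Y_t=CX_t+N_t,\qquad t\in\mathbb Z. \tag{1}$$
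The noises $Z_t\sim\mathcal N(0,\Sigma_Z)$ and $N_t\sim\mathcal N(0,\Sigma_N)$ are all independent. We assume the following.

- **(A1)** $A$ has spectral radius less than one, $\Sigma_Z\succ0$, $\Sigma_N\succeq0$, and $C$ has full row rank.
- **(A2)** $\mathcal G(z)=C(zI-A)^{-1}B$ has full column rank for $|z|=1$.

Assumption (A2) says that every sinusoidal input reaches Willie. A clean channel, $\Sigma_N=0$, is allowed.

For $t\le0$, the system is in steady state and $U_t=0$. Alice's sensor and actuator share a random element $R$, independent of the noises and unknown to Willie. A *controller* chooses $U_t$ as a function of $R$ and $(X_j)_{j\le t}$, subject to $\sup_t\mathbb E|U_t|^2<\infty$. A superscript $0$ marks the signals obtained from the same noises with $U=0$.

**Definition 1.** A controller *uses $k$ bits* if $H(U_1,\dots,U_n\mid R)\le k$ bits. The value $k=\infty$ imposes no restriction.

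This covers any scheme in which the sensor sends prefix-free messages of total expected length at most $k$. Our controllers are of that kind.

Willie knows the controller and observes the entire process $Y$, also after time $n$. Its law is $\mathbb P_0$ without control and $\mathbb P_1$ with control. Let $\alpha$ and $\beta$ be his false alarm and miss probabilities.

**Definition 2** ([1]). Alice achieves *$\varepsilon$-covertness* if every test has $\alpha+\beta\ge1-\varepsilon$. Willie achieves *$1-\delta$-detection* if some test has $\alpha+\beta\le\delta$.

By Pinsker's inequality, $D(\mathbb P_1\|\mathbb P_0)\le2\varepsilon^2$ implies $\varepsilon$-covertness.

**Definition 3.** Let $q(x,u)$ be a quadratic form, with symmetric matrix $Q$ and blocks $Q_{xx},Q_{xu},Q_{ux},Q_{uu}$. Alice's *saving* is
$$\Gamma=\sum_{t=1}^n\big[q(X_t^0,0)-q(X_t,U_t)\big].$$
We write $\Gamma^*(n,k,\kappa)$ for the supremum of $\mathbb E\Gamma$ over controllers that use $k$ bits and satisfy $D(\mathbb P_1\|\mathbb P_0)\le\kappa$.

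### A. Notations

We write $S_t=(X_t,U_t)$. Logarithms are natural, and $K^+$ is the pseudoinverse of $K$. A *filter* is a two-sided convolution with exponentially decaying matrix coefficients. Positive constants $c$, and the constants in $O(\cdot)$, may change from line to line. They depend only on the system and the cost unless stated otherwise.

### B. Preliminaries

Let $\mathcal V$ be the set of states from which a square-summable input keeps the output of the noiseless system at zero for all $t\ge0$. This is a standard subspace in geometric control [15]. We call such a trajectory an *invisible motion*.

By (A2), its input is unique, hence linear in the initial state. The motion stays in $\mathcal V$ and tends to zero. So if the $r$ columns of $V$ are a basis of $\mathcal V$, there are a matrix $K$ and a stable matrix $F$ with
$$AV+BK=VF,\qquad CV=0. \tag{2}$$
The invisible motions are $(x_t,u_t)=TF^t\xi$, where $T=\binom VK$. The eigenvalues of $F$ are the invariant zeros of $(A,B,C)$ in the open unit disc.

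Define $\Lambda,L,M,G$ by
$$\begin{aligned}\Lambda&=Q_{xx}V+Q_{xu}K+A^T\Lambda F, & M&=K^TL,\\ L&=Q_{ux}V+Q_{uu}K+B^T\Lambda F, & G&=M+F^TGF.\end{aligned}\tag{3}$$
The solutions are unique because $A$ and $F$ are stable. Adding an input $u$ at time $0$ to the motion $TF^t\xi$ changes its total cost by $2u^TL\xi$, to first order.

**Definition 4.** If $M$ is not symmetric positive semidefinite, set $\theta=1$. Otherwise $\ker K+\ker G\subseteq\ker M$, and we set
$$\theta=\begin{cases}1/2 &\text{if $L$ does not vanish on }\ker K+\ker G,\\ 1/3&\text{if $L$ vanishes on $\ker K+\ker G$ but not on }\ker M,\\ 0&\text{if $L$ vanishes on }\ker M.\end{cases}$$
In particular, $\theta=0$ when $\mathcal V=\{0\}$.

The exponent does not involve the noise covariances. It is unchanged by a change of state coordinates or of the basis $V$. In the proofs of Theorems 1 and 2 and of their supporting statements, we therefore take $\Sigma_Z=I$ and $V^TV=I$.

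Let $P_A=\sum_{j\ge0}(A^T)^jQ_{xx}A^j$ and $L_0=Q_{ux}+B^TP_AA$. The condition $L_0\ne0$ says that some weak state feedback lowers the average cost to first order.

**Lemma 1** (Donsker–Varadhan; see [16]). If $f$ is $\mu$-integrable, then $\mathbb E_\mu f\le D(\mu\|\mu')+\log\mathbb E_{\mu'}e^f$.

**Lemma 2.** Let $P_F=\sum_{j\ge0}(F^T)^jT^TQTF^j$. Then $V^T\Lambda=P_F-G$. If $M$ is symmetric, there are symmetric matrices $\Omega,P,Q'$ such that, with $L_\perp=L-\Omega K$ and $q'$ the form of $Q'$,
$$K^TL_\perp=0,\qquad Q'T=0,$$
$$q(x,u)=u^T\Omega u+2u^TL_\perp V^Tx+x^TPx-(Ax+Bu)^TP(Ax+Bu)+q'(x,u). \tag{4}$$
One can take $\Omega\succeq0$ if $\theta<1$, and in addition $L_\perp=0$ if $\theta=0$.

**Lemma 3** (layered quantization [17], [18]). With shared randomness, a standard normal $z$ can be encoded by a prefix-free message of finite expected length, from which the decoder obtains $z+z'$ with $z'$ standard normal and independent of $z$.

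Lemmas 2 and 3 are proved in Appendices A and B.

## III. Main Results

We first state the general trade-off and give examples. The negative and the positive parts are then proved in turn.

**Theorem 1.** Assume (A1)–(A2). There are $c_1,c_2>0$ and $n_0$ such that, for $n\ge n_0$, $1/n\le\kappa\le n$ and $\sqrt{n\kappa}\le k\le\infty$,
$$c_1\le\frac{\Gamma^*(n,k,\kappa)}{(n\kappa)^{(1-\theta)/2}\min(k,n)^\theta}\le c_2 .$$
When $\theta=0$, the lower bound is asserted only if $L_0\ne0$. When $\theta=1$, it is attained with $\mathbb P_1=\mathbb P_0$.

Under $\varepsilon$-covertness alone, the expected saving is a poor measure, since Alice may act openly with probability $\varepsilon$ [7]. The appropriate statement concerns a saving obtained with high probability.

**Theorem 2.** Assume (A1)–(A2), let $\sqrt n\le k\le\infty$, and put $g_n=n^{(1-\theta)/2}\min(k,n)^\theta$.

(i) For every $\delta>0$ there is a constant $c_\delta$ with the following property. For each $n$, Willie has a test with $\alpha\le\delta$, depending neither on the controller nor on $k$, such that every controller using $k$ bits satisfies
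$$\Pr\{\Gamma>c_\delta g_n\text{ and no alarm}\}\le\delta .$$
So he achieves $1-3\delta$-detection whenever $\Pr\{\Gamma>c_\delta g_n\}\ge1-\delta$.

(ii) Suppose $\theta>0$ or $L_0\ne0$. For every $\varepsilon>0$ there are $c_\varepsilon>0$ and $\varepsilon$-covert controllers using $k$ bits with $\Pr\{\Gamma\ge c_\varepsilon g_n\}\to1$ as $n\to\infty$.

**Corollary 1.** Under (A1)–(A2) and for fixed $\kappa>0$, we have $\Gamma^*(n,\infty,\kappa)=O(\sqrt n)$ for every quadratic form $q$ if and only if the system has no stable invariant zero.

*Proof.* If $\mathcal V=\{0\}$, then $\theta=0$. If $K\neq0$, the form $-|u|^2$ has $M=-K^TK$, so $\theta=1$. If $\mathcal V\ne\{0\}$ and $K=0$, the form $2u^TJV^Tx$ with $J\ne0$ has $L=J$, so $\theta=1/2$. ∎

**Example 1.** Two AR(1) systems share an actuator: $A=\operatorname{diag}(a_1,a_2)$ with $0<a_1<a_2<1$, $B=(1,1)^T$ and $q=|x|^2$.

- If Willie sees both states, then $\mathcal V=\{0\}$, $L_0\neq0$ and $\theta=0$.
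- If he sees only the first, then $V=(0,1)^T$, $K=0$ and $L=a_2/(1-a_2^2)$. Hence $\theta=1/2$.
- If he sees their sum, then $V=(1,-1)^T$, $K=(a_2-a_1)/2$ and $F=(a_1+a_2)/2$. Here $M=-2K^2F^2/[(1-a_1F)(1-a_2F)]<0$, so $\theta=1$.

**Example 2.** Take five states and three inputs, with
$$Ax+Bu=(u_1,\ u_2-x_4,\ u_3-x_5,\ 0,\ x_4),\qquad Cx=(x_1,x_2,x_3),$$
and $q=(x_4+u_1)^2+u_3^2$. In the coordinates $\xi=(x_4,x_5)$ we have $K\xi=(0,\xi_1,\xi_2)$, $F\xi=(0,\xi_1)$ and $L\xi=(\xi_1,0,\xi_2)$. Thus $M=\operatorname{diag}(0,1)$, $G=I$ and $\theta=1/3$.

In this example Alice wants $u_1$ to oppose a disturbance that Willie later sees in two outputs. She can cover her tracks for free in one of them, and must pay in the other. In general, the two intermediate exponents require a singular $M$, so they arise from such structure in the system or the cost.

### A. Negative results under any controller

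The upper bound of Theorem 1 and Theorem 2(i) have a single proof, to be read in two ways.

In the *mean reading*, the divergence is at most $\kappa$, $s=\sqrt{n\kappa}$, and $\langle a,b\rangle=\mathbb E\sum_{t=1}^na_t^Tb_t$. The quantities $\Gamma$ and $|S_t|^2$ stand for their expectations.

In the *pathwise reading*, $s=\sqrt n$ and no expectations are taken. An estimate now means the following. For every $\delta>0$ there is a test with $\alpha\le\delta$, independent of the controller and of $k$, such that the estimate fails without an alarm with probability at most $\delta$. Its constant may depend on $\delta$. We use finitely many estimates, so they hold together by a union bound.

In both readings $\|a\|^2=\langle a,a\rangle$. We write $k$ for $\min(k,n)$, so that $1\le s\le k\le n$. A *future noise* is a process
$$\nu_t=\sum_{j\ge1}\Psi_jZ_{t+j}+\sum_{j\in\mathbb Z}\Psi_j'N_{t+j}$$
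with fixed, exponentially decaying coefficients.

**Claim 1.** The following hold in both readings.

1. For a fixed filter $\Phi$, $\ \|\Phi Y\|^2-\|\Phi Y^0\|^2=O(s)$.
2. $|S_t|^2+|S_t^0|^2=O(s)$ for $n<t\le n+r+1$.
3. If $(a_1,\dots,a_n)$ is a given linear function of $(U_1,\dots,U_n)$, and $b$ is a fixed filter of $(Z,N)$, then $\langle a,b\rangle=O(\sqrt k\,\|a\|)$.
4. $\|S-S^0\|^2=O(k)$.
5. If $a_t$ is a fixed linear function of $(S_t,S_t^0)$ and $\nu$ is a future noise, then $\langle a,\nu\rangle=O(s)$.

Call a signal $a$ *readable* if there are a filter $\Phi$ and a future noise $\nu$ such that $a+\nu=\Phi Y$ under every controller, including $U=0$. Readable signals are closed under sums, constant matrices and forward shifts. They include $Z_{t+1}$. The next claim says that Willie can read everything except the position along the invisible motions.

**Claim 2.** The signal $S_t-TV^TX_t$ is readable.

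The two claims are proved in Appendices C and D.

*Proof of the upper bounds.* By parts 3 and 4 of Claim 1,
$$\Gamma=-2\langle S-S^0,QS^0\rangle-\langle S-S^0,Q(S-S^0)\rangle=O(k).$$
This settles $\theta=1$. Assume now that $\theta<1$.

For a readable $a$, part 1 gives
$$\|a\|^2-\|a^0\|^2+2\langle a-a^0,\nu\rangle=O(s). \tag{5}$$
If $JT=0$, then $JS$ is readable by Claim 2, so (5) and part 5 give $\|JS\|^2-\|JS^0\|^2=O(s)$. Splitting a symmetric matrix $\tilde Q$ into its positive and negative parts, we obtain
$$\tilde QT=0\quad\Longrightarrow\quad\langle S,\tilde QS\rangle-\langle S^0,\tilde QS^0\rangle=O(s). \tag{6}$$
In particular, the orthogonal projection $U^\perp$ of $U$ on $\ker K^T$ satisfies
$$\|U^\perp\|^2=O(s). \tag{7}$$

Sum (4) over $1\le t\le n$. The terms containing $P$ add up to
$$X_1^TPX_1-X_{n+1}^TPX_{n+1}+\sum_{t=1}^n\big[2(AX_t+BU_t)^TPZ_{t+1}+Z_{t+1}^TPZ_{t+1}\big].$$
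Since $X_1=X_1^0$, parts 2 and 5 show that control changes this by $O(s)$. By (6), the same holds for the sum of $q'$. With $\omega^2=\langle U,\Omega U\rangle\ge0$, it follows that
$$\Gamma=-\omega^2-2\langle U^\perp,L_\perp V^TX\rangle+O(s). \tag{8}$$

*The case $\theta=0$.* Here $L_\perp=0$, so $\Gamma\le O(s)$.

*The case $\theta=1/2$.* Write $X=X^0+(X-X^0)$ in (8). Use part 3 for the first term, and Cauchy–Schwarz with part 4 for the second. By (7),
$$\Gamma\le O(\sqrt k\,\|U^\perp\|+s)=O(\sqrt{sk}).$$

*The case $\theta=1/3$.* Since $L_\perp$ vanishes on $\ker K$, we have $L_\perp=WK$ with $W=L_\perp K^+$, and $W^TK=0$. The form $u^TW(u-KV^Tx)$ is the inner product of $W^Tu$ and $u-KV^Tx$. Both vanish on the range of $T$, so (6) applies to this form. Thus (8) becomes
$$\Gamma=-\omega^2-2\langle U^\perp,WU\rangle+O(s). \tag{9}$$

It remains to bound $\|WU\|$. As $M=K^T\Omega K$ and $\Omega\succeq0$, the Cayley–Hamilton theorem gives
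$$\ker G=\bigcap_{j=0}^{r-1}\ker(\Omega KF^j).$$
The matrix $L_\perp$ vanishes on this space. Hence there are matrices $\Theta_j$ with $WK=\sum_{j<r}\Theta_j\Omega KF^j$.

Let $\xi_t=V^TX_t$. By Claim 2 and (2), both $U_t-K\xi_t$ and $\xi_{t+1}-F\xi_t$ are readable. Therefore so is $U_{t+j}-KF^j\xi_t$ for each $j\ge0$, and so is
$$a_t=WU_t-b_t,\qquad\text{where }\ b_t=\sum_{j<r}\Theta_j\Omega U_{t+j}.$$
Here $a^0=0$, so (5) and part 5 give $\|a\|^2=2\langle b,\nu\rangle+O(s)$.

Split $b=b'+b''$, where $b'$ contains the inputs up to time $n$. Then $\|b'\|=O(\omega)$, and $\langle b',\nu\rangle=O(\sqrt k\,\omega)$ by part 3. Within $[1,n]$, the signal $b''$ is nonzero only at the last $r$ times. So part 2 and Cauchy–Schwarz show that $\|b''\|^2$ and $\langle b'',\nu\rangle$ are $O(s)$. Since $\omega=O(\sqrt k)$ by part 4,
$$\|WU\|^2\le2\|a\|^2+2\|b\|^2=O(s+\sqrt k\,\omega).$$
Substituting this and (7) in (9), and maximizing over $\omega$,
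$$\Gamma\le-\omega^2+O\big(s+s^{1/2}k^{1/4}\omega^{1/2}\big)\le O\big(s^{2/3}k^{1/3}\big).\qquad∎$$

### B. Positive results under a rate-limited controller

Alice acts in independent episodes, started at secret times. We first design one episode, with no limit on information.

An *episode* started at time $0$ consists of a vector $u$, linear in $(Z_0,\eta)$, and a vector $e$, linear in $(Z_0,Z_1,\eta)$. Here $\eta$ is a secret standard normal. Alice applies $u$ at time $0$ and $KF^{t-1}e$ at each time $t\ge1$. Put
$$\zeta=AZ_0+Z_1+Bu-Ve .$$
By (2), the state–input trajectory generated by $Z_0$, $Z_1$ and these inputs is
$$w_0=(Z_0,u),\qquad w_t=(A^{t-1}\zeta,0)+TF^{t-1}e\quad(t\ge1). \tag{10}$$
Its output depends only on $(CZ_0,\zeta)$, which we call the *footprint*. Relative to $u=0$, $e=0$, let $\Delta$ be the change in the covariance of the footprint, and let $\Gamma_{\rm ep}$ be the decrease in $\sum_{t\ge0}\mathbb Eq(w_t)$.

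**Claim 3.** Suppose $\theta>0$ or $L_0\ne0$. For every sufficiently small $h>0$, there is an episode whose coefficients are $O(1)$, with
$$\|\Delta\|=O(h),\qquad\Gamma_{\rm ep}\ge c\,h^{1-\theta}.$$
If $\theta=1$, then $\Delta=0$. If $\theta=0$, the coefficients are $O(h)$.

*Proof.* **The case $\theta=0$.** Take $u=-hL_0Z_0$ and $e=0$. Then $\Delta=O(h)$, and the cost of (10) is $\mathbb E[q(Z_0,u)+\zeta^TP_A\zeta]$. Hence $\Gamma_{\rm ep}=2h\operatorname{tr}(L_0L_0^T)+O(h^2)$.

**$M$ is not symmetric.** Then $G$ is not symmetric either. Let $\Theta$ be an orthogonal factor in its polar decomposition. Put
$$\gamma=V^TZ_0,\quad\tilde\gamma=\Theta\gamma,\quad d=\gamma-\tilde\gamma,\quad u=Kd,\quad e=Fd .$$
The trajectory (10) is the uncontrolled response to $(Z_0-Vd,Z_1)$, plus the invisible motion $TF^td$. The pair $(Z_0-Vd,Z_1)$ is again standard normal, so $\Delta=0$. By Lemma 2, the cost changes by
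$$\mathbb E\big[2\tilde\gamma^TV^T\Lambda d+d^TP_Fd\big]=\mathbb E\big[\gamma^TP_F\gamma-\tilde\gamma^TP_F\tilde\gamma\big]-2\mathbb E\big[\tilde\gamma^TGd\big].$$
The first expectation on the right is zero, so $\Gamma_{\rm ep}=2(\operatorname{tr}\Theta^TG-\operatorname{tr}G)$. This is positive, because the sum of the singular values of a nonsymmetric matrix exceeds its trace.

**$M$ is symmetric and $\theta>0$.** Fix a unit vector $\xi$, an angle $\phi$ and a small $\tau\ge0$. Write $\sigma=\sin\phi$ and $\gamma=\xi^TV^TZ_0$. The variables
$$\tilde\gamma=\gamma\cos\phi-\eta\sin\phi,\qquad\eta'=\gamma\sin\phi+\eta\cos\phi$$
are independent standard normals. Put $d=\gamma-\tilde\gamma=(\cos\phi-1)\tilde\gamma+\sigma\eta'$, and take
$$u=K\xi\,d-\tau L\xi\,\eta',\qquad e=F\xi\,\psi,$$
where the scalar $\psi$ is chosen below.

Let $v_0=AV\xi$, $v=VF\xi$ and $b=-BL\xi$. The component of $Z_0$ orthogonal to $V\xi$ determines $CZ_0$ and is independent of $(\gamma,\eta,Z_1)$. So the only block of $\Delta$ that can be nonzero is
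$$\Delta'=\operatorname{Cov}\big(v_0\tilde\gamma+v(d-\psi)+\tau b\eta'+Z_1\big)-v_0v_0^T-I. \tag{11}$$

We evaluate the cost of (10) by (4), term by term.

- The terms in $\Omega$ sum to $\mathbb E[u^T\Omega u+e^TGe]$.
- The terms in $L_\perp$ vanish for $t\ge1$, and equal $-2\tau\sigma(L\xi)^TL_\perp\xi$ in mean at $t=0$.
- The terms in $P$ telescope to $2\operatorname{tr}P$ in mean, with or without control.
- The terms in $q'$ change by $O(\|\Delta\|)$ in total for $t\ge1$. At $t=0$ the change is $O(\tau^2)$, because $w_0-T\xi d=(Z_0-V\xi d,\,-\tau L\xi\eta')$, and the first entry is standard normal and independent of $\eta'$.

Since $\mathbb Ed^2=2(1-\cos\phi)$ and $\mathbb E[d\eta']=\sigma$, we get
$$\Gamma_{\rm ep}=2\tau\sigma|L\xi|^2-2(1-\cos\phi)\,\xi^TM\xi-\mathbb E[\psi^2]\,(F\xi)^TGF\xi+O(\tau^2+\|\Delta\|). \tag{12}$$

For $\theta=1/2$, choose $\xi$ with $L\xi\ne0$ in $\ker G$ or in $\ker K$. Take $\phi=\pi/2$, so that $\eta'=\gamma$.

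- If $G\xi=0$, then $M\xi=0$ and $GF\xi=0$. Take $\psi=d$, which gives $\Delta'=\tau^2bb^T$.
- If $K\xi=0$, then $M\xi=0$ and $v_0=v$. Take $\psi=\tau b^TZ_1$. The vector in (11) is $(v+\tau b)\gamma+(I-\tau vb^T)Z_1$, so $\Delta'=\tau^2(bb^T+|b|^2vv^T)$.

In both cases $\Gamma_{\rm ep}=2\tau|L\xi|^2+O(\tau^2)$, and we set $\tau=\sqrt h$.

In the remaining cases $\phi>0$ is small, and we take
$$\psi=(\cos\phi-1)\tilde\gamma+\ell^TZ_1,\qquad\ell=\tau\sigma b+\lambda v .$$
The vector in (11) is then $v_0\tilde\gamma+(\sigma v+\tau b)\eta'+(I-v\ell^T)Z_1$, so
$$\Delta'=\tau^2bb^T+(\sigma^2-2\lambda+|\ell|^2)\,vv^T .$$
The bracket is positive at $\lambda=0$. At $\lambda=\sigma^2$ it equals $\sigma^2(|\tau b+\sigma v|^2-1)<0$. Choose $\lambda\in(0,\sigma^2)$ to make it zero. Then $\Delta'=\tau^2bb^T$ and $\mathbb E\psi^2=O(\sigma^4+\tau^2)$.

For $\theta=1$, choose $\xi$ with $\xi^TM\xi<0$, and $\tau=0$. Then $\Delta=0$, and (12) equals $\sigma^2|\xi^TM\xi|+O(\sigma^4)$. This is positive for a small fixed $\sigma$.

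For $\theta=1/3$, choose $\xi\in\ker M$ with $L\xi\ne0$. Then (12) equals $2\tau\sigma|L\xi|^2+O(\sigma^4+\tau^2)$. Taking $\tau=\sqrt h$, and $\sigma$ a small constant multiple of $\tau^{1/3}$, gives $\Gamma_{\rm ep}\ge c\,h^{2/3}$. ∎

*Proof of the lower bound in Theorem 1.* Again write $k$ for $\min(k,n)$, and $s=\sqrt{n\kappa}$.

*Information.* The sensor computes $Z_t=X_t-AX_{t-1}-BU_{t-1}$. During an episode it sends the coordinates of $Z_0$ and $Z_1$, as they arrive, by Lemma 3. The actuator obtains $Z_i+Z_i'$. In the formulas for $(u,e)$, it replaces $Z_i$ by $(Z_i+Z_i')/2$ and $\eta$ by $\eta/\sqrt2$.

This substitution halves the covariance of $(u,e)$, and halves its cross-covariance with $(Z_0,Z_1)$. Both $\Delta$ and $\Gamma_{\rm ep}$ are linear in these two matrices, so both are exactly halved. The footprint remains Gaussian. Hence Claim 3 holds for episodes that send at most $b_0$ bits on average, for some $b_0\ge1$ independent of $h$.

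At each odd time $t\le n/2$, Alice independently starts an episode with probability $p=k/(b_0n)$. She applies the sum of the inputs of all episodes. This controller has bounded power and uses at most $k$ bits.

*Covertness.* Under both hypotheses, $Y$ is the same function of the footprints of the possible episodes and of the remaining, independent noises. The footprints are i.i.d. Without control their law is a Gaussian $\mu_0$, whose covariance $\Xi$ is nonsingular by (A1). With control it is $(1-p)\mu_0+p\mu_1$, where $\mu_1=\mathcal N(0,\Xi+\Delta)$. For small $\Delta$, a Gaussian integral gives
$$\chi^2(\mu_1\|\mu_0)=\det\big(I-(\Xi^{-1}\Delta)^2\big)^{-1/2}-1=O(\|\Delta\|^2).$$
By data processing and $D\le\chi^2$,
$$D(\mathbb P_1\|\mathbb P_0)\le np^2\chi^2(\mu_1\|\mu_0)=O(k^2h^2/n).$$
This is at most $\kappa$ when $h$ is a small constant multiple of $s/k$. It is zero when $\theta=1$.

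*Control.* Given the starting times, distinct episodes are centered and independent, so their expected savings add. Stopping the count at time $n$ changes each saving by an amount exponentially small in $n$. This is negligible for $n\ge n_0$, since $h\ge c/n$. Therefore $\mathbb E\Gamma\ge c\,k\,h^{1-\theta}$, which is of order $s^{1-\theta}k^\theta$. ∎

*Proof of Theorem 2(ii).* Use the same controller with $\kappa=\min(2\varepsilon^2,1)$. With probability tending to one, the number of episodes is between two constant multiples of $k$. Condition on such a set of starting times. The conditional mean of $\Gamma$ is at least $c\,k\,h^{1-\theta}$.

Let $z$ collect all the underlying standard normals. Then $U=\mathcal Tz$ and $\Gamma=z^T\mathcal T^*\mathcal T'z$, where $\mathcal T$ and $\mathcal T'$ have operator norm $O(1)$. The conditional variance is at most $2\|\mathcal T^*\mathcal T'\|_{\rm HS}^2=O(\|\mathcal T\|_{\rm HS}^2)$.

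If $\theta=0$, this is $O(kh^2)$, while the squared mean is at least of order $k^2h^2$. If $\theta>0$, it is $O(k)$, while the squared mean is at least of order $n^{1-\theta}k^{2\theta}\ge k^{1+\theta}$. Chebyshev's inequality completes the proof. ∎

**Remark 1.** For $Q\succeq0$, the range $1\le k<\sqrt{n\kappa}$ is settled as well. Put $a=Q^{1/2}(S-S^0)$. Part 3 of Claim 1 uses only $k\ge1$, and gives $\mathbb E\Gamma\le O(\sqrt k\,\|a\|)-\|a\|^2\le O(k)$. Theorem 1 with the smaller budget $k^2/n$ gives a matching lower bound, provided that $\theta>0$ or $L_0\ne0$.

### C. A result under a one-bit controller

Consider the AR(1) system $X_{t+1}=aX_t+U_t+Z_{t+1}$ with $0<|a|<1$. Let $Y_t=X_t+N_t$, with noise variances $\sigma_Z^2,\sigma_N^2>0$. If Alice reads only $X_t$, then $\mathcal V=\{0\}$. By Theorem 1, under a fixed divergence budget she can move the time-averaged variance and lag-one covariance by only $O(n^{-1/2})$.

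If she also reads $Y_t$, the state becomes $(X_t,N_t)$, and a stable zero appears at the origin. A Metropolis step [19] exploits it with one bit per sample.

**Theorem 3.** If Alice's sensor reads both $X_t$ and $Y_t$, there is a controller sending one bit per sample for which $\mathbb P_1=\mathbb P_0$ and, for all $t\ge1$,
$$\frac{\mathbb E[X_{t+1}X_t]}{\mathbb E[X_t^2]}=a\Big(1-\frac{p\,(1-a^2)}{2\sigma_Z^2}\Big),\qquad p=\Pr\Big\{|\mathcal N(0,1)|>\tfrac12\sqrt{\sigma_Z^{-2}+\sigma_N^{-2}}\Big\}.$$

*Proof.* Let $f$ be the density of $(Z_t,N_t)$, and let $\eta_t$ be independent secret fair signs. The sensor sends the bit $1$ with probability
$$\min\{1,\ f(Z_t-\eta_t,N_t+\eta_t)/f(Z_t,N_t)\}.$$
Let $d_t$ be $\eta_t$ times this bit, and apply $U_t=-ad_t$.

By detailed balance, the pairs $(Z_t-d_t,N_t+d_t)$ are i.i.d. with density $f$. The process $\tilde X_t=X_t-d_t$ satisfies
$$\tilde X_{t+1}=a\tilde X_t+(Z_{t+1}-d_{t+1}),\qquad Y_t=\tilde X_t+(N_t+d_t).$$
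Hence $\mathbb P_1=\mathbb P_0$. Also $X_t=a\tilde X_{t-1}+Z_t$, so $\mathbb EX_t^2=\sigma_Z^2/(1-a^2)$.

The probability of sending $1$ is the overlap of $f$ with its translate, which is $p$. From $\mathbb E(Z_t-d_t)^2=\mathbb EZ_t^2$ we get $\mathbb E[d_tX_t]=\mathbb E[d_tZ_t]=p/2$. Thus $\mathbb E[X_{t+1}X_t]=a\,\mathbb EX_t^2-ap/2$. ∎

## Appendix

### A. Proof of Lemma 2

Multiply the equation for $\Lambda$ by $V^T$ and use $AV=VF-BK$. This gives
$$V^T\Lambda=T^TQT-M+F^T(V^T\Lambda)F .$$
Iterating, $V^T\Lambda=P_F-G$.

Let $M$ be symmetric. Then $M=L^TK$ vanishes on $\ker K$, so $\Omega=(K^+)^TMK^+$ satisfies $K^T\Omega K=M$. Hence $K^TL_\perp=0$, and $\Omega\succeq0$ when $M\succeq0$. If $\theta=0$, take instead $\Omega=LM^+L^T\succeq0$, as in [20]. Then $\Omega K=LM^+M=L$.

Let $Q_1$ be the matrix of $q-u^T\Omega u-2u^TL_\perp V^Tx$. Because $L_\perp^TK=0$, equations (3) give
$$Q_1T=QT-\binom0L=\binom{\Lambda-A^T\Lambda F}{-B^T\Lambda F}.$$
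The matrix $V^T\Lambda=P_F-G$ is symmetric. So $P=\Lambda V^T+V\Lambda^T-VV^T\Lambda V^T$ is symmetric and satisfies $PV=\Lambda$. Define
$$Q'=Q_1-\operatorname{diag}(P,0)+[A\ B]^TP[A\ B].$$
Then (4) holds. Since $[A\ B]T=VF$, we also have $Q'T=0$. ∎

### B. Proof of Lemma 3

Let the shared randomness be $(\rho,\upsilon)$, where $\rho$ is the length of a standard normal vector in $\mathbb R^3$ and $\upsilon$ is an independent uniform variable on $[-\frac12,\frac12]$. Send the integer $i$ nearest to $z/(2\rho)+\upsilon$, and decode $2\rho(i-\upsilon)$.

Given $(z,\rho)$, the error is uniform on $[-\rho,\rho]$. A coordinate of a uniform point on the unit sphere in $\mathbb R^3$ is uniform on $[-1,1]$. Hence, given $z$, the error is standard normal. Finally, $\mathbb E|i|\le\mathbb E|z|\,\mathbb E[1/(2\rho)]+1<\infty$, so a signed unary code has finite expected length. ∎

### C. Proof of Claim 1

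By (A2), $\mathcal G^\dagger=(\mathcal G^*\mathcal G)^{-1}\mathcal G^*$ is rational with no poles on the unit circle. It is therefore a filter, and $U=\mathcal G^\dagger(Y-Y^0)$. All series converge in mean square, since the input has bounded power.

*Part 1.* Let $f=\sum_{t=1}^n|(\Phi Y)_t|^2$, with mean $\bar f$ under $\mathbb P_0$. Under $\mathbb P_0$, it is a sum of $O(n)$ independent squared normals with bounded variances. Hence
$$\log\mathbb E_{\mathbb P_0}e^{\lambda(f-\bar f)}=O(n\lambda^2)\quad\text{for }|\lambda|\le\lambda_0,$$
with $\lambda_0>0$ a constant. Lemma 1 with $\lambda=\pm\lambda_0\sqrt{\kappa/n}$ proves the mean reading.

For the pathwise reading, Willie raises an alarm if $|f-\bar f|$ exceeds a large multiple of $\sqrt n$. Chebyshev's inequality bounds the false alarm probability, and also the probability that $\|\Phi Y^0\|^2$ deviates that much.

*Part 2.* There is a filter $\Phi$ with $S-S^0=\Phi(Y-Y^0)$. So $S_t$ is $(\Phi Y)_t$ plus a Gaussian vector of bounded covariance. Lemma 1 gives $\mathbb E|(\Phi Y)_t|^2=O(1+\kappa)$, which is $O(s)$ because $\kappa=s^2/n\le s$. Pathwise, Willie compares these $r+1$ values with a large constant, and Markov's inequality handles the Gaussian terms.

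*Part 3.* Regard $a$ and $b$ as vectors over the times $1,\dots,n$. Put $\rho=|a^Tb|/|a|$, with $\rho=0$ if $a=0$. The vector $b$ is centered Gaussian, independent of $R$, with covariance at most $cI$. For a controller using $k$ bits,
$$I(a;b)\le I(U_1,\dots,U_n;b\mid R)\le k\log2 .$$
Under the product of the marginals of $a$ and $b$, we have $\mathbb Ee^{\rho^2/4c}\le\sqrt2$. So Lemma 1 gives $\mathbb E\rho^2=O(k)$. Also $\mathbb E\rho^2\le\mathbb E|b|^2=O(n)$, which justifies replacing $k$ by $\min(k,n)$. Cauchy–Schwarz gives the mean reading, and Markov's inequality gives the pathwise one.

*Part 4.* Parts 1 and 3, with $\Phi=\mathcal G^\dagger$, give
$$\|U\|^2=-2\langle U,\mathcal G^\dagger Y^0\rangle+O(s)=O(\sqrt k\,\|U\|+s).$$
Hence $\|U\|^2=O(k)$. Stability of $A$ gives $\|X-X^0\|=O(\|U\|)$.

*Part 5.* The mean is zero, since $\nu_t$ is independent of $a_t$. Pathwise, write
$$\langle a,\nu\rangle=\sum_jm_j^TZ_j+\sum_j(m'_j)^TN_j .$$
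Here $m_j$ is a function of $R$ and $(Z_i)_{i<j}$, $m'_j$ is a function of $(R,Z)$, and $\sum_j(|m_j|^2+|m_j'|^2)=O(\|a\|^2)$. Integrate over $N$ first, and then use the exponential supermartingale for $Z$. This gives
$$\mathbb E\exp\big(\lambda\langle a,\nu\rangle-c\lambda^2\|a\|^2\big)\le1\quad\text{for all real }\lambda .$$
With $\lambda=\pm n^{-1/2}$, Markov's inequality yields $\langle a,\nu\rangle=O(\sqrt n+\|a\|^2/\sqrt n)$. Finally, $\|a\|^2=O(n)$, by part 4 and Markov's inequality for $\|S^0\|^2$. ∎

### D. Proof of Claim 2

Consider first the noiseless system on $t\ge0$, with initial state $x_0$ and a square-summable input $u$. Extend all signals by zero to $t<0$. The output is $y=\mathcal Ox_0+\mathcal Gu$, where $(\mathcal Ox_0)_t=CA^tx_0$ for $t\ge0$.

Let $\Pi$ be truncation to $t\ge0$, and let $\mathcal D=I-\mathcal G\Pi\mathcal G^\dagger$. Then $\mathcal D\mathcal Gu=0$, so $\mathcal Dy=\mathcal D\mathcal Ox_0$. If $\mathcal D\mathcal Ox_0=0$, the input $-\Pi\mathcal G^\dagger\mathcal Ox_0$ nulls the output, and so $x_0\in\mathcal V$.

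The state space is finite-dimensional. Hence $x'=x_0-VV^Tx_0$ is a fixed linear function of finitely many coordinates of $\mathcal Dy$. Subtracting the invisible motion that starts at $VV^Tx_0$ leaves $y$ unchanged, and shows that
$$u_0-KV^Tx_0=\big(\mathcal G^\dagger(y-\mathcal Ox')\big)_0 .$$
Consequently, there are exponentially decaying matrices $\Phi_j$ with
$$(x_0,u_0)-TV^Tx_0=\sum_{j\ge0}\Phi_jy_j .$$

By truncating the input and passing to the limit in mean square, this identity extends to inputs of bounded power. Apply it to $x_0=X_t$ and $u_j=U_{t+j}$, for which
$$y_j=Y_{t+j}-N_{t+j}-\sum_{i=1}^jCA^{j-i}Z_{t+i}.$$
The terms in $Y$ form a filter of $Y$, and the others form a future noise. ∎
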